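\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{lem*}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Complexity and Approximability of\\ Scheduling Charging at Limited Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electric vehicle cannot take in energy arbitrarily fast. We study the effect of this limit on the \emph{charge scheduling problem}, in which a time-varying supply is divided among agents who value having given amounts of energy by given deadlines. All data are integers, and each agent has a maximum speed that is the same in every period. For one deadline per agent and demands bounded by a constant, we show that the problem is in P, which settles a case left open by de Weerdt, Albert and Conitzer. They proved strong NP-hardness for three deadlines per agent and demands up to three. We lower both numbers to two, and lowering either of them further puts the problem in P. With multiple deadlines and demands that may be exponentially large, we show that approximating the optimal welfare within a factor $1/2+\eps$ is NP-hard, even if all agents have the same speed. For polynomially bounded demands we give a quasi-polynomial-time approximation scheme that allows different speeds and any number of deadlines.
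\end{abstract}

\section{Introduction}

A car that is plugged in overnight usually needs only part of the night to charge. A provider can use this freedom to follow the output of wind and solar generation, or to stay within the capacity of the network. When there is too little energy for everyone, it must also decide which requests to honor. De Weerdt, Albert and Conitzer~\cite{dWAC} formalized this as the charge scheduling problem. They classified its variants by the horizon, the size of the demands, the number of deadlines per agent, and the model of the charging speed (see also the conference version~\cite{dWACL}).

The variants least understood are those in which every vehicle has a fixed maximum speed and the horizon is part of the input. For a single deadline, the classification in~\cite{dWAC} has three open entries, all of this kind. For multiple deadlines, Theorem~4 of~\cite{dWAC} gives strong NP-hardness with three deadlines per agent and demands of at most three. It does not cover two deadlines, and it leaves room for approximation schemes.

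This paper proves the following results for integer data and fixed speeds.
\begin{itemize}
\item With a single deadline and constant demand, the problem is in P. More generally, with a single deadline it is solvable in pseudo-polynomial time if every demand takes a constant number of periods at full speed (Theorem~\ref{thm:dp}). The exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH), and the same reduction fills the other two open entries (Theorem~\ref{thm:eth}).
\item Two deadlines per agent and demands of at most two make the problem strongly NP-complete. This gives a dichotomy for constant demand (Theorem~\ref{thm:two}).
\item With multiple deadlines and unbounded demand, it is NP-hard to guarantee a fraction $1/2+\eps$ of the optimal welfare, even for equal speeds and unit values. With unbounded demand, two deadlines per agent already exclude a polynomial-time approximation scheme (PTAS) unless P${}={}$NP (Theorem~\ref{thm:half}).
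\item With polynomially bounded demand there is a quasi-polynomial-time approximation scheme (QPTAS), for any number of deadlines (Theorem~\ref{thm:qptas}).
\end{itemize}

We begin with the model and its connections to earlier work. We then treat single deadlines, multiple deadlines, and approximation, in that order.

\section{The Charge Scheduling Problem}

We use the model of~\cite{dWAC}. There are periods $1,\dots,T$, and period $t$ has a supply $m_t\ge0$ that cannot be stored. Each of $n$ agents has a speed $s_i\ge1$ and a list of triples $(v,d,w)$, consisting of a value $v\ge0$, a deadline $d\in\{1,\dots,T\}$ and a demand $w\ge1$. All these numbers are integers, written in binary.

A \emph{schedule} for agent $i$ gives it a real amount $a_i(t)\in[0,s_i]$ in each period. An \emph{allocation} consists of one schedule per agent, with $\sum_i a_i(t)\le m_t$ for all $t$. Write $\bar a_i(t)=\sum_{\tau\le t}a_i(\tau)$. A triple $(v,d,w)$ of agent $i$ is \emph{met} if $\bar a_i(d)\ge w$, so the same energy may count toward several triples of one agent. The \emph{welfare} is the total value of the triples that are met, and $\OPT$ is its maximum.

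We distinguish variants by the following features.
\begin{itemize}
\item \emph{Demand} is constant, polynomial or unbounded, according to the bound on the numbers $w$.
\item The \emph{number of deadlines} of an agent is its number of triples. With a single deadline we write $(v_i,d_i,w_i)$.
\item The \emph{duration} $\Delta$ is the maximum of $\lceil w/s_i\rceil$ over all agents $i$ and their triples. Since speeds are positive integers, $\Delta$ is at most the largest demand.
\end{itemize}
These are the variants with \emph{fixed} speed in~\cite{dWAC}. Their variants with \emph{unbounded} speed amount to the case $\Delta=1$. We do not allow \emph{gaps}, which are periods in which a given agent cannot charge. The horizon $T$ is always part of the input, and $x^+$ denotes $\max\{x,0\}$.

\section{Relation to Known Problems}

With one deadline per agent, unit speeds and constant supply, charge scheduling is the problem $P|pmtn|\sum v_jU_j$. Lawler showed that this problem is NP-hard~\cite{Lawler83} and gave pseudo-polynomial algorithms for a fixed number of machines~\cite{Lawler79}. Like those algorithms, our dynamic program takes the jobs in order of deadline and maintains a vector of remaining capacities. The dimension of our vector is the duration, so the supply may be large and may vary.

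With one deadline, different speeds and constant supply, the agents are the malleable jobs of cluster scheduling. For these, Jain et al.~\cite{JMNY} give an approximation guarantee that depends on the slack in the deadlines. Wu and Loiseau~\cite{WL} give a dynamic program that is exponential in the number of distinct deadlines.

With multiple deadlines, unbounded speeds and the same demand in all triples of an agent, we obtain the generalized incremental knapsack problem. Faenza, Segev and Zhang~\cite{FSZ} give a polynomial-time $(1/2-\eps)$-approximation and a QPTAS for it, both for demands of any size. Theorem~\ref{thm:half} shows that their QPTAS has no counterpart for charge scheduling with fixed speeds, unless NP has quasi-polynomial algorithms. Theorem~\ref{thm:qptas} provides one when demands are polynomial.

Feasibility in preemptive scheduling is a flow problem~\cite{Horn}. We need the following form of this standard fact. A \emph{curve} is a nondecreasing function $x_i$ on $\{0,\dots,T\}$ with $x_i(0)=0$. An allocation \emph{meets} the curves if $\bar a_i(t)\ge x_i(t)$ for all $i$ and $t$. For a vector $z$ that assigns a time $z_i\in\{0,\dots,T\}$ to each agent, let
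\[
s(z,t)=\sum_{i:\,z_i\ge t}s_i .
\]

\begin{prop}\label{prop:flow}
For any nonnegative real supply, the curves $x_i$ can be met if and only if
\begin{equation}\label{eq:cut}
\sum_i x_i(z_i)\le\sum_{t=1}^T\min\{m_t,s(z,t)\}\qquad\text{for all }z .
\end{equation}
In that case a maximum flow gives an allocation that meets them with $\bar a_i(T)=x_i(T)$. If the supply and the curves take values in the multiples of $1/G$, for a positive integer $G$, this allocation can be chosen to do so too.
\end{prop}

\begin{proof}
In any allocation, $\sum_i\bar a_i(z_i)=\sum_t\sum_{i:z_i\ge t}a_i(t)$ is at most the right-hand side of~\eqref{eq:cut}. This proves necessity.

For sufficiency, take an arc of capacity $m_t$ from a source to each period $t$, and an arc of capacity $s_i$ from $t$ to a node $(i,t)$. Add an arc of infinite capacity from $(i,t)$ to $(i,t+1)$ for $t<T$, and an arc of capacity $x_i(t)-x_i(t-1)$ from $(i,t)$ to a sink. In a finite cut, the nodes $(i,t)$ on the sink side are those with $t\le z_i$, for some $z$. The capacity of the cut is at least
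\[
\sum_i\bigl(x_i(T)-x_i(z_i)\bigr)+\sum_t\min\{m_t,s(z,t)\}\ \ge\ \sum_i x_i(T).
\]
So a maximum flow saturates all arcs into the sink, and we let $a_i(t)$ be the flow from $t$ to $(i,t)$. The last statement is the integrality theorem for flows.
\end{proof}

A set of triples defines curves by letting $x_i(t)$ be the largest demand among the chosen triples of $i$ with deadline at most $t$, or $0$ if there is none. Hence the decision problem is in NP. It also follows that some optimal allocation is integral and gives no agent more than its largest demand.

\section{Complexity of Charging at Fixed Speed}

Table~\ref{tab} gives an overview. We first consider a single deadline per agent.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{constant demand}&\multicolumn{1}{c}{polynomial demand}&\multicolumn{1}{c}{unbounded demand}\\
\cline{2-4}
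one deadline, exact& P$^{T\ref{thm:dp}}$ & strong NP-c$^{T\ref{thm:eth}}$ & strong NP-c$^{T\ref{thm:eth}}$\\
\cline{2-4}
two deadlines, exact& strong NP-c$^{T\ref{thm:two}}$ & strong NP-c$^{T\ref{thm:two}}$ & strong NP-c$^{T\ref{thm:two}}$\\
\cline{2-4}
two deadlines, approximate& QPTAS$^{T\ref{thm:qptas}}$ & QPTAS$^{T\ref{thm:qptas}}$ & no PTAS$^{T\ref{thm:half}}$\\
\cline{2-4}
any number, approximate& QPTAS$^{T\ref{thm:qptas}}$ & QPTAS$^{T\ref{thm:qptas}}$ & no ratio $(\frac12+\eps)^{\,T\ref{thm:half}}$\\
\cline{2-4}
\end{tabular}
\caption{Results for fixed speeds. A superscript T$x$ points to Theorem~$x$. The two inapproximability entries assume P${}\ne{}$NP. The first row consists of the entries left open in~\cite{dWAC}.}\label{tab}
\end{table}

Condition~\eqref{eq:cut} has exponentially many inequalities, but they can be checked in one pass through time while storing only $\Delta$ numbers. Fix a set $A$ of agents. For $U\subseteq\{1,\dots,t\}$ define
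\[
g_t(U)=\sum_{\tau\le t,\ \tau\notin U}m_\tau-\sum_{i\in A:\,d_i\le t}\bigl(w_i-s_i\,|U\cap[1,d_i]|\bigr)^+ .
\]
Let $F_t(k)$ be the minimum of $g_t(U)$ over all such $U$ of size $k$, or $\infty$ if there is none.

\begin{prop}\label{prop:state}
The demands of all agents in $A$ can be met if and only if $F_t(k)\ge0$ for all $0\le t\le T$ and $0\le k<\Delta$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:flow} to $A$. It suffices to consider $z_i\in\{0,d_i\}$, because rounding $z_i$ down to this set preserves the left-hand side of~\eqref{eq:cut} and does not increase the right-hand side. For $A'=\{i:z_i=d_i\}$ the inequality reads
\[
\sum_{i\in A'}w_i\le\min_U\Bigl(\sum_{t\notin U}m_t+\sum_{i\in A'}s_i\,|U\cap[1,d_i]|\Bigr).
\]
Taking the worst $A'$ for each $U$ shows that $A$ is feasible if and only if $g_T(U)\ge0$ for all $U$.

If $A$ is feasible, then its agents with $d_i\le t$ are feasible within the first $t$ periods. Hence $g_t(U)\ge0$ for all $t$ and $U$.

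Conversely, assume the stated inequalities and take any $U$. If $|U|<\Delta$, then $g_T(U)\ge F_T(|U|)\ge0$. Otherwise let $t+1$ be the $\Delta$-th smallest element of $U$. Agents with $d_i>t$ contribute nothing to $g_T(U)$, since $w_i\le\Delta s_i$. Therefore $g_T(U)\ge g_t(U\cap[1,t])\ge F_t(\Delta-1)\ge0$.
\end{proof}

\begin{thm}\label{thm:dp}
The single-deadline problem with fixed speeds, duration $\Delta$ and total demand $W$ can be solved with $O\bigl((n+T)\,\Delta\,(TW+1)^{\Delta}\bigr)$ arithmetic operations. In particular, it is in P for constant demand, and also for constant duration and polynomial demand.
\end{thm}

\begin{proof}
We may assume $m_t\le W$. Distinguishing whether $t\in U$ gives
\begin{equation}\label{eq:rec}
F_t(k)=\min\{F_{t-1}(k)+m_t,\ F_{t-1}(k-1)\}-\sum_{i\in A:\,d_i=t}(w_i-ks_i)^+ ,
\end{equation}
where $F_{t-1}(-1)=\infty$. We maintain a table of vectors $(F(0),\dots,F(\Delta-1))$, each with the largest value of a set of agents that produces it. Initially the table contains $(0,\infty,\dots,\infty)$ with value $0$. For $t=1,\dots,T$ we do the following.
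\begin{enumerate}
\item Replace every vector by the one given by the minimum in~\eqref{eq:rec}.
\item For each agent $i$ with $d_i=t$ in turn, add a copy of every vector, with entry $k$ decreased by $(w_i-ks_i)^+$ and the value increased by $v_i$. Discard copies with a negative entry.
\end{enumerate}
Whenever two vectors coincide we keep the larger value. This is safe because later updates depend on the earlier choices only through the vector. Entries only decrease during step~2, so by Proposition~\ref{prop:state} the best value in the final table is $\OPT$. Backtracking gives the set of agents, and Proposition~\ref{prop:flow} gives the allocation.

The finite entries are integers in $[0,TW]$, and $t$ determines which entries are infinite. This gives the running time. If all demands are at most $D$, then $\Delta\le D$ and $W\le nD$.
\end{proof}

The case $\Delta=1$ recovers the tractability result for unbounded speed in Theorem~2 of~\cite{dWAC}. We next show that the exponent has to grow linearly with $\Delta$. This reduction and the following one choose the values so that an optimal allocation must use all energy just in time, an idea taken from the proof of Theorem~4 in~\cite{dWAC}.

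We reduce from bin packing with $\nu$ items and $k$ bins of capacity $B$. This problem is strongly NP-hard~\cite{GJ}. Under ETH it cannot be solved in time $2^{o(\nu)}B^{o(k)}$, and in particular not in time $(\nu B)^{o(k)}$~\cite[Theorem~1.1]{BDW}.

\begin{thm}\label{thm:eth}
Under ETH, the single-deadline problem with fixed speeds cannot be solved in time $(nTW)^{o(\Delta)}$, even with polynomially bounded values. If the duration is unrestricted, the problem is strongly NP-complete.
\end{thm}

\begin{proof}
Let the item sizes be $b_1,\dots,b_\nu\ge1$. We may assume that $k\le\nu$ and that the sizes sum to at most $kB$. By adding unit items we make the sum exactly $kB$.

Place period $t$ between the points $t-1$ and $t$. An \emph{arc} of weight $s$ from point $\alpha$ to point $\beta>\alpha$ stands for an agent with speed $s$, deadline $\beta$ and demand $s(\beta-\alpha)$. Its value is $\sum_{t=1}^T x(t)$, where $x(t)=s\min\{(t-\alpha)^+,\beta-\alpha\}$. Because of the speed limit, an agent whose demand is met has received at least $x(t)$ by every time $t$.

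The welfare is therefore at most $\sum_t(m_1+\dots+m_t)$. If equality holds, the curves of the satisfied agents sum to $m_1+\dots+m_t$ at every $t$, so their arcs over each period $t$ have total weight exactly $m_t$. Conversely, any set of arcs with this property attains the bound, by charging each agent at full speed along its arc.

Put $p_j=(j-1)(k+1)$ and $T=p_\nu+k$. For each item $j$ and each bin $c\in\{1,\dots,k\}$, create an arc of weight $b_j$ from $p_j$ to $p_j+c$. If $j<\nu$, also create $B$ arcs of weight $1$ from $p_j+c$ to $p_{j+1}+c$. Prescribe a net outflow of $b_j$ at each $p_j$, of $-B$ at each $p_\nu+c$, and of $0$ elsewhere. Let $m_t\ge0$ be the sum of the prescribed outflows at the points before $t$.

A set of arcs has weight $m_t$ over every period $t$ if and only if it has these net outflows. Such a set contains exactly one arc leaving each $p_j$, which assigns item $j$ to a bin. Conservation along the points $p_1+c,\dots,p_\nu+c$ shows that bin $c$ receives exactly $B$. Conversely, a packing gives such a set, with the unit arcs carrying the partial loads of the bins.

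The duration is at most $k+1$, and the size of the instance and all its numbers are polynomial in $\nu$ and $B$. Both claims follow.
\end{proof}

\subsection{Multiple Deadlines}

Theorem~\ref{thm:dp} does not extend to a second deadline unless P${}={}$NP. The proof uses the graph balancing gadget of Ebenlendr, Kr\v{c}\'al and Sgall~\cite{EKS}, with the two deadlines of an agent as the two ends of an edge.

\begin{thm}\label{thm:two}
Fix $K,D\ge1$, and consider fixed or unbounded speeds, at most $K$ deadlines per agent, and demands at most $D$. The problem is in P if $K=1$ or $D=1$. Otherwise it is strongly NP-complete, even with supply $1$ in every period.
\end{thm}

\begin{proof}
The case $K=1$ is Theorem~\ref{thm:dp}. If $D=1$, some optimal allocation gives each agent either nothing or one unit in one period. Finding it is a maximum-weight assignment of agents to periods with capacities $m_t$.

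For $K=D=2$ we reduce from satisfiability in which every clause has two or three distinct literals and every literal occurs at most twice. This problem is NP-complete~\cite{Tovey}. Create a vertex of capacity $2$ for each literal and a vertex of capacity $|C|-1$ for each clause $C$. Join the two literals of each variable by an edge of weight $2$, and join each clause to each of its literals by an edge of weight $1$.

The formula is satisfiable if and only if every edge can be assigned to one of its ends within the capacities. Given a satisfying assignment, give each edge of weight $2$ to the false literal. Let each clause pass one edge to a true literal and keep its other edges. Conversely, declare the literals holding an edge of weight $2$ false. Each clause must pass an edge to some literal, and that literal must be true.

Number the vertices $1,\dots,p$, let $c_u$ be the capacity of $u$, and put $C_u=c_1+\dots+c_u$. Take $C_p$ periods of supply $1$, so that no speed limit matters. An edge of weight $w$ between $u$ and $u'>u$ becomes an agent with the triples
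\[
\bigl((u'-u)w,\ C_u,\ w\bigr)\qquad\text{and}\qquad\bigl((p-u'+1)w+1,\ C_{u'},\ w\bigr).
\]
For each $u$, add $c_u$ filler agents with the single triple $(p-u+1,\,C_u,\,1)$.

Given an allocation, say that an agent is \emph{placed} at $u$ if $C_u$ is the earliest deadline it meets. An edge agent that meets its first triple also meets its second. So an agent of demand $w$ placed at $u$ earns $(p-u+1)w$, plus $1$ if it is an edge agent. Let $y_u\le C_u$ be the total demand placed at the vertices $1,\dots,u$. The welfare equals $\sum_u y_u$ plus the number of placed edges. It is thus at most $\sum_uC_u$ plus the number of edges.

If this bound is attained, every edge is placed and each vertex $u$ receives demand exactly $c_u$, so the formula is satisfiable. Conversely, take an assignment of the edges within the capacities and fill each vertex up with its fillers. Serving the agents of $u$ in the $c_u$ periods that end at $C_u$ attains the bound. All numbers are polynomially bounded.
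\end{proof}

\section{Approximability of Charging at Fixed Speed}

A speed limit can force an agent to take a large amount early before any of its triples can be met. If only $k$ agents can be given this amount, the scheduler has to choose $k$ agents whose later requests fit together.

We capture this in the following \emph{interval selection problem}. There are positions $1,\dots,L$, with $L$ given in unary, and a budget $k$. Each of a set of owners has a list of pairwise disjoint intervals of positions. A \emph{selection} is a set of pairwise disjoint intervals that belong to at most $k$ owners in total. The goal is to find a largest selection.

\begin{prop}\label{prop:intervals}
An interval selection instance can be transformed in polynomial time into a charge scheduling instance with one agent per owner, one triple of value $1$ per interval, equal speeds, and duration $2$. A set of triples can be met if and only if its intervals form a selection.
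\end{prop}

\begin{proof}
All agents have speed $s=2^L$. Let $m_1=ks$, and represent position $j$ by period $j+1$ with supply $2^{j-1}$. The interval $[\alpha,\beta]$ becomes the triple
\[
\bigl(1,\ \beta+1,\ s+2^{\beta}-2^{\alpha-1}\bigr).
\]
Its demand is $s$ plus the supply of its positions, and lies strictly between $s$ and $2s$.

Given a selection, give $s$ to each of its owners in period $1$. Give the supply of each selected interval to its owner. This meets all the selected triples.

Conversely, the total supply is less than $(k+1)s$, so at most $k$ agents meet a triple. Suppose that the triples of two intersecting intervals $[\alpha,\beta]$ and $[\alpha',\beta']$ are met, where $\beta\le\beta'$. They belong to different agents, and $\alpha,\alpha'\le\beta$. Each of the two agents receives at most $s$ in period $1$. In periods $2,\dots,\beta'+1$ they therefore receive together at least
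\[
(2^{\beta}-2^{\alpha-1})+(2^{\beta'}-2^{\alpha'-1})\ge2^{\beta'} .
\]
These periods supply only $2^{\beta'}-1$, a contradiction.
\end{proof}

The factor $1/2$ comes from comparing two situations. A stretch of length $h^2$ can be tiled by $h$ intervals of length $h$. If the same intervals are placed at random, only about half of them can be kept. The proof is the classical calculation for a counter with dead time.

\begin{lem*}
Let $h\ge3$ and $\nu<3h$. Draw $\nu$ points independently and uniformly from $\{0,\dots,h^2-1\}$. The largest subset with pairwise distances at least $h$ has expected size at most $(h+\nu)/4+3+\sqrt{3h}$.
\end{lem*}

\begin{proof}
First let each position be occupied independently with probability $p=\nu/h^2$. Inspect the positions from left to right. On finding an occupied one, keep it and skip the next $h-1$. This greedy rule finds a largest subset of the required kind.

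Let $J$ be the number of positions kept and $I$ the number inspected. Whether a position is inspected depends only on earlier positions, so $\E J=p\,\E I$. Every kept position, except perhaps the last, causes $h-1$ skips. Hence $I\le h^2-(h-1)(J-1)$, and
\[
\E J\le\frac{\nu(h^2+h-1)}{h^2+\nu(h-1)}\le\frac{\nu(h+3)}{h+\nu}\le\frac{h+\nu}{4}+3 .
\]
The middle step uses $h^2+h-1\le(h-1)(h+3)$ and $h^2+\nu(h-1)\ge(h-1)(h+\nu)$.

Now order the positions uniformly at random. The occupied set above is distributed as a prefix whose length $Z$ is an independent binomial variable with mean $\nu$. The set of values of $\nu$ independent draws is distributed as a prefix of independent random length at most $\nu$. Adding a point raises the optimum by at most one. So the expectation in the lemma is at most $\E J+\E(\nu-Z)^+\le\E J+\sqrt{\nu}$.
\end{proof}

Our reduction follows the pattern of Feige's hardness proof for maximum coverage~\cite{Feige}, with shifted tilings in place of his partition systems. It starts from \emph{label cover}. An instance is a simple biregular bipartite graph with sides $X$ and $Y$, together with a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge $xy$. Labels $\ell_x\in\Sigma$ and $\gamma_y\in\Gamma$ satisfy the edge $xy$ if $\pi_{xy}(\ell_x)=\gamma_y$. For every $\eta>0$ there are fixed alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\eta$ can~\cite{ALMSS,Raz,Feige}.

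\begin{thm}\label{thm:half}
Consider charge scheduling with multiple deadlines and unbounded demand, restricted to equal fixed speeds, unit values and duration $2$.
\begin{enumerate}
\item[(a)] For every $\eps>0$, it is NP-hard to approximate the optimal welfare within a factor $1/2+\eps$.
\item[(b)] With two deadlines per agent, there is no PTAS unless P${}={}$NP.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:intervals}, it suffices to prove both statements for interval selection.

(a) Choose $h\ge3$ with $(3+\sqrt{3h})/h<\eps/2$, and then $\eta>0$ with $9h^4\eta<\eps/2$. Take a label cover instance for this $\eta$. The owners are the pairs $(x,\ell)\in X\times\Sigma$, and the budget is $k=|X|$.

A \emph{test} consists of a vertex $y\in Y$ and a sequence $x_1,\dots,x_h$ of neighbors of $y$, with repetitions allowed. By biregularity, a uniformly random test has a uniform $y$ and independent uniform neighbors, and each $x_j$ is uniform in $X$.

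For every test and every function $\varphi:\Gamma\to\{0,\dots,h^2-1\}$, reserve a separate \emph{stretch} of $h^2+h$ positions, numbered locally from $0$. For each $j\in\{1,\dots,h\}$ and $\ell\in\Sigma$, give the owner $(x_j,\ell)$ the interval of $h$ positions in this stretch that starts at
\[
\bigl(jh+\varphi(\pi_{x_jy}(\ell))\bigr)\bmod h^2 .
\]
Intervals with the same image $\pi_{x_jy}(\ell)$ and different indices $j$ have distinct starts that are congruent modulo $h$, so they are disjoint. In particular, the intervals of one owner are disjoint. The construction has polynomial size because $h$, $\Sigma$ and $\Gamma$ are fixed. Let $H$ be the number of stretches. A selection contains at most $h$ intervals of each stretch.

Suppose some labeling satisfies all edges. Then the owners $(x,\ell_x)$ have $h$ disjoint intervals in every stretch, and the optimum is $hH$.

Now suppose no labeling satisfies more than a fraction $\eta$ of the edges. Fix a set of at most $|X|$ owners, and let $\Lambda_x$ be the set of labels $\ell$ for which $(x,\ell)$ is chosen. For a test, put $\nu=\sum_j|\Lambda_{x_j}|$. The average of $\nu$ over all tests is at most $h$. Call a test \emph{colliding} if $\nu<3h$ and the sets $\pi_{x_jy}(\Lambda_{x_j})$, for $j=1,\dots,h$, are not pairwise disjoint.

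We claim that at most a fraction $9h^4\eta$ of the tests are colliding. Consider any labeling of $X$, and let $q_y(\gamma)$ be the fraction of the neighbors of $y$ whose label has image $\gamma$. In a random test, the labels at two given distinct indices have the same image with probability
\[
\E_y\sum_\gamma q_y(\gamma)^2\le\E_y\max_\gamma q_y(\gamma)\le\eta .
\]
The last step holds because we could label each $y$ by its most frequent image. So at most a fraction $h^2\eta$ of the tests have two indices with the same image. Now label each $x$ independently and uniformly from $\Lambda_x$, or arbitrarily if $\Lambda_x$ is empty. A colliding test has two indices with the same image with probability at least $1/(3h)^2$. (If the test repeats a vertex, this probability is $1$.) The claim follows.

Fix a test that is not colliding, and draw $\varphi$ uniformly. If $\nu<3h$, then each $\gamma\in\Gamma$ is the image of a chosen label for at most one index $j$. Up to identical copies, the chosen owners thus have one interval for each image that occurs. There are at most $\nu$ of these intervals, and their starts are independent and uniform. By the lemma, the expected maximum number of disjoint ones is at most $(h+\nu)/4+3+\sqrt{3h}$. If $\nu\ge3h$, the same bound holds because $h\le(h+\nu)/4$.

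Averaging over the tests, and allowing $h$ intervals in each stretch of a colliding test, we find that every selection has size at most
\[
H\Bigl(\frac h2+3+\sqrt{3h}+9h^5\eta\Bigr)<\Bigl(\frac12+\eps\Bigr)hH .
\]
A $(1/2+\eps)$-approximation would therefore distinguish the two cases.

(b) Maximum independent set in cubic graphs has no PTAS unless P${}={}$NP~\cite{AK}. We represent such a graph by two intervals per vertex, following Griggs and West~\cite{GW}. Representations of this kind were used for hardness of approximation in~\cite{BHNSS}.

Add a new vertex adjacent to all others. The graph is now connected and all degrees are even, so it has an Euler tour that starts at the new vertex. Each original vertex appears twice in the tour. If it appears at step $j$, it owns the interval $[j,j+1]$. Its two intervals are disjoint, and two original vertices own intersecting intervals if and only if they are adjacent.

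Try all budgets $k$. When $k$ is the independence number, the optimum is $2k$. A selection of size at least $(1-\eps)2k$ then contains both intervals of at least $(1-2\eps)k$ owners, and these owners form an independent set. So a PTAS for interval selection with two intervals per owner would give one for independent set in cubic graphs.
\end{proof}

\subsection{Polynomially Bounded Demand}

The demands in Proposition~\ref{prop:intervals} are exponentially large. We now show that the hardness disappears, for quasi-polynomial algorithms, when demands are polynomial.

Let $N\ge2$ be an integer upper bound on $n$, on $T$, on the number of triples and on every demand. We may assume $s_i\le N$ and $m_t\le N^2$. Let $1/\eps$ be a positive integer, and put $\rho=1+\eps$ and $G=8N/\eps$.

As in the scheme of Frieze and Clarke for multidimensional knapsack~\cite{FC}, we guess the most valuable agents and round a basic solution of a linear program for the others. Two things stand in the way. There are $T$ supply constraints, which is too many for the rounding. Also, a valuable agent may have too many triples for us to guess which are met. The next two propositions deal with these in turn.

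\begin{prop}\label{prop:round}
There is an integer $B=O(\eps^{-2}\log^2N)$, depending only on $N$ and $\eps$, with the following property. Suppose that each agent in a set $R$ has an explicitly given probability distribution over integral schedules of value at most $\theta$. Let $V$ be the expected total value, and let $r_t\le N^2$ be the expected total consumption in period $t$. Then we can compute in polynomial time a supply $u$, with each $u_t$ a multiple of $1/G$ in $[0,r_t/\rho]$, and an allocation to $R$ within $u$ of value at least $(1-4\eps)V-B\theta$.
\end{prop}

\begin{proof}
Call period $t$ \emph{thin} if $r_t\le1/N$. Put every other period in the \emph{class} $c\in\mathbb Z$ with $\rho^c\le r_t<\rho^{c+1}$. There are $O(\eps^{-1}\log N)$ classes. Let $\mathcal S$ consist of the set of thin periods and, for each class and each $j=0,\dots,\lceil\log_\rho N\rceil$, the set of the first $\lfloor\rho^j\rfloor$ periods of the class (the whole class if it is smaller). Let $B$ be the resulting upper bound on $|\mathcal S|$.

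Consider the following linear program. Each agent puts nonnegative weights, summing to $1$, on its given schedules and on the empty schedule. For each $S\in\mathcal S$, the weighted total consumption in $S$ must be at most $\rho^{-4}\sum_{t\in S}r_t$. The objective is the weighted total value. Multiplying the given probabilities by $\rho^{-4}$, and putting the remaining weight on the empty schedule, shows that the optimum is at least $\rho^{-4}V\ge(1-4\eps)V$.

A basic optimal solution has at most $|R|+B$ positive weights, so at most $B$ agents use more than one schedule. Give those agents the empty schedule, at a loss of at most $B\theta$. Each agent now has one integral schedule, and the constraints for $\mathcal S$ still hold. The total consumption in thin periods is an integer below $1$, so it is $0$. We set $u_t=0$ in those periods.

Fix a class $c$ and renumber its periods $1,2,\dots$ in order. Let $x_i(q)$ be the amount that agent $i$ receives in the first $q$ of them. For $q\ge1$ there is a $j$ in the above range with $q\le\lfloor\rho^j\rfloor\le\rho q$. Therefore
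\[
\sum_i x_i(q)\le\rho^{-4}\cdot\rho q\cdot\rho^{c+1}=q\rho^{c-2}.
\]
Since $\rho^{c+1}>1/N$ and $\rho\le2$, the interval $[\rho^{c-2},\rho^{c-1}]$ has length at least $1/G$. Choose a multiple $\mu$ of $1/G$ in it, and set $u_t=\mu\le r_t/\rho$ throughout the class.

We check~\eqref{eq:cut} for the curves $x_i$ on this class, with constant supply $\mu$. Given $z$, the function $s(z,t)$ is nonincreasing in $t$. Let $q$ be the number of periods in which it is at least $\mu$. Then
\[
\sum_t\min\{\mu,s(z,t)\}=\mu q+\sum_i s_i(z_i-q)^+\ge\sum_i\bigl(x_i(q)+s_i(z_i-q)^+\bigr)\ge\sum_i x_i(z_i),
\]
where the last step uses that the schedules respect the speeds. By Proposition~\ref{prop:flow}, the class can be rescheduled within supply $\mu$ so that the curves are met.

Do this for every class. At any time, the elapsed periods of a class form a prefix of that class. So no agent's cumulative charge decreases at any time, and no value is lost.
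\end{proof}

The second proposition says that, for a small set of agents, their charges at a few times determine up to a factor $\rho$ how much supply they can spare.

\begin{prop}\label{prop:check}
Let $Q$ be a set of $\kappa\ge1$ agents with integral curves $x_i$ that can be met within supply $m$. There is a set $\Theta$ of $O(\kappa^3\eps^{-1}\log N)$ times such that the following holds for every vector $r$ with $0\le r\le m$. If some allocation $b$ to $Q$ within supply $m-r$ has $\bar b_i(\tau)\ge x_i(\tau)$ for all $i\in Q$ and $\tau\in\Theta$, then the entire curves can be met within supply $m-r/\rho$.
\end{prop}

\begin{proof}
For $z\in\{0,\dots,T\}^Q$, let
\[
\sigma(z)=\sum_t\min\{m_t,s(z,t)\}-\sum_{i\in Q}x_i(z_i)
\]
be the slack in~\eqref{eq:cut}. It is an integer in $[0,N^3]$, and $\sigma(0)=0$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Each term of the first sum is a submodular function of the set $\{i:z_i\ge t\}$, and each term of the second depends on one coordinate. Hence
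\begin{equation}\label{eq:sub}
\sigma(y\vee z)+\sigma(y\wedge z)\le\sigma(y)+\sigma(z).
\end{equation}

Put $\delta=\eps/\kappa$. The \emph{levels} are $0$ and the powers $1,1+\delta,(1+\delta)^2,\dots$, up to the first that reaches $N^3$. For each $i\in Q$ and each level $\lambda$, choose a vector $z^{i,\lambda}$ whose $i$-th coordinate is largest among the vectors with slack at most $\lambda$. Let $\Theta$ consist of all coordinates of all these vectors. There are $O(\kappa\eps^{-1}\log N)$ levels, so $\Theta$ has the stated size.

We claim that for every $z$ there is a $z^*\ge z$, with all coordinates in $\Theta$, such that $\sigma(z^*)\le\rho\,\sigma(z)$. For $i\in Q$ let
\[
e_i=\min\{\sigma(y):y_i\ge z_i\}\le\sigma(z),
\]
and let $z^i=z^{i,\lambda}$ for the smallest level $\lambda\ge e_i$. Then $z^i_i\ge z_i$. Since $e_i$ is an integer, also $\sigma(z^i)\le(1+\delta)e_i$. For any $y\ge z$, the $i$-th coordinate of $y\wedge z^i$ is at least $z_i$, so $\sigma(y\wedge z^i)\ge e_i$. Now~\eqref{eq:sub} gives
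\[
\sigma(y\vee z^i)\le\sigma(y)+\delta e_i\le\sigma(y)+\delta\,\sigma(z).
\]
Start from $y=z$ and take the maximum with each $z^i$ in turn. The result $z^*$ has slack at most $(1+\kappa\delta)\sigma(z)=\rho\,\sigma(z)$. Because $z^i_i\ge z_i$ for every $i$, it equals $\bigvee_i z^i$, so its coordinates lie in $\Theta$. This proves the claim.

Removing $r$ from the supply lowers the right-hand side of~\eqref{eq:cut} by
\[
f(z,r)=\sum_t\bigl(r_t-(m_t-s(z,t))^+\bigr)^+ .
\]
This function is nondecreasing in $z$ and satisfies $f(z,r/\rho)\le f(z,r)/\rho$. The allocation $b$ reaches the curves at the coordinates of $z^*$, so the necessity argument of Proposition~\ref{prop:flow} gives $f(z^*,r)\le\sigma(z^*)$. Thus, for every $z$,
\[
f(z,r/\rho)\le f(z^*,r)/\rho\le\sigma(z^*)/\rho\le\sigma(z).
\]
This is condition~\eqref{eq:cut} for the supply $m-r/\rho$.
\end{proof}

\begin{thm}\label{thm:qptas}
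For fixed speeds, any supply and any number of deadlines, an allocation of welfare at least $(1-\eps)\OPT$ can be computed in time $2^{(\eps^{-1}\log N)^{O(1)}}$ times a polynomial in the input length. In particular, there is a QPTAS for polynomially bounded demand.
\end{thm}

\begin{proof}
Delete the triples that cannot be met even on their own. The largest remaining value $v_{\max}$ is at most $\OPT$, and we may assume it is positive. Round all values down to multiples of $\eps v_{\max}/N$, which loses at most $\eps\OPT$. After rescaling, the values are integers with sum at most $N^2/\eps$. From now on $\OPT$ refers to these values.

Let $\kappa=B/\eps$. For at most $\kappa$ agents and a supply in multiples of $1/G$, the problem can be solved exactly in time $(GN)^{O(\kappa)}$. Indeed, by Proposition~\ref{prop:flow} it suffices to run a dynamic program over the periods whose state is the vector of cumulative charges, each a multiple of $1/G$ in $[0,N]$. So assume $n>\kappa$.

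Fix an integral optimal allocation that gives no agent more than $N$ in total. Let $Q$ consist of the $\kappa$ agents that earn most in it. Let $V_Q$ be their total value, and let $\theta\le\OPT/\kappa$ be the smallest of their values. For $i\in Q$ let $x_i$ be the cumulative charge of $i$, and take $\Theta$ from Proposition~\ref{prop:check}. We enumerate all possibilities for $Q$, $\theta$, $\Theta$ and the numbers $x_i(\tau)$ with $i\in Q$ and $\tau\in\Theta$. There are $2^{(\eps^{-1}\log N)^{O(1)}}$ of them. For each we do the following.
\begin{enumerate}
\item Choose real schedules $b_i$ for $i\in Q$ with $\bar b_i(\tau)\ge x_i(\tau)$ for all $\tau\in\Theta$. At the same time, choose for each other agent a distribution over integral schedules with total charge at most $N$ and value at most $\theta$. Require $\sum_{i\in Q}b_i(t)+r_t\le m_t$, where $r_t$ is the expected consumption of the other agents. Maximize their expected value $V$. Skip the guess if there is no solution.
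\item Apply Proposition~\ref{prop:round} to obtain a supply $u$ and an allocation within $u$ to the agents outside $Q$.
\item Solve the problem for $Q$ exactly with supply $m-u$.
\end{enumerate}
Each guess that is not skipped gives a feasible allocation, and we return the best one.

Step~1 is a linear program of size polynomial in $N/\eps$. To see this, note that the admissible schedules of an agent are the paths through a layered graph whose nodes record the period, the cumulative charge and the value earned so far. A distribution gives a unit flow in this graph, and expected consumption and value are linear in the flow. Path decomposition turns a flow back into an explicit distribution.

For the correct guess, the optimal allocation is feasible in step~1, so $V\ge\OPT-V_Q$. Since $u\le r/\rho$, Proposition~\ref{prop:check} shows that step~3 earns at least $V_Q$. The total is at least
\[
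V_Q+(1-4\eps)(\OPT-V_Q)-B\theta\ge(1-5\eps)\OPT ,
\]
where we may assume $\eps\le1/6$. Together with the rounding of the values this gives a factor $1-6\eps$, and rescaling $\eps$ completes the proof.
\end{proof}

\section{Discussion and Future Work}

The exact complexity of all the fixed-speed variants in the tables of~\cite{dWAC} is now determined. We close with what remains open about approximation, and with the consequences for self-interested agents.

\subsection{Limits of Approximation}

We do not know whether the factor $1/2$ in Theorem~\ref{thm:half} is tight, and we give no constant-factor algorithm for unbounded demand. We also leave open whether the scheme of Theorem~\ref{thm:qptas} can be made polynomial for arbitrary speeds and supply.

That scheme cannot be extended to gaps unless NP has quasi-polynomial algorithms. In the construction for Theorem~3 of~\cite{dWAC}, the feasible sets of agents are exactly the packings of a family of $3$-sets, and finding a largest such packing is APX-hard~\cite{Kann}.

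\subsection{Truthful Mechanisms}

The Vickrey--Clarke--Groves mechanism, considered for this problem in~\cite{dWAC}, requires $n+1$ exact optimizations. By Theorem~\ref{thm:dp} it runs in polynomial time over a horizon of any length, provided each agent has one deadline, the duration is constant and demands are polynomial.

With multiple deadlines and unbounded demand, Theorem~\ref{thm:half} shows that no deterministic polynomial-time mechanism, truthful or not, guarantees a fraction $1/2+\eps$ of the optimal welfare unless P${}={}$NP. For polynomial demand, it would be interesting to know whether a truthful mechanism can match the guarantee of Theorem~\ref{thm:qptas}.

\begin{thebibliography}{99}\small

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237, 2000.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45, 1998.

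\bibitem{BHNSS} R.~Bar-Yehuda, M.~M. Halld\'orsson, J.~Naor, H.~Shachnai and I.~Shapira. Scheduling split intervals. \emph{SIAM Journal on Computing} 36, 2006.

\bibitem{BDW} K.~Bringmann, A.~D\"urr and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{dWAC} M.~de Weerdt, M.~Albert and V.~Conitzer. Complexity of scheduling charging in the smart grid. arXiv:1709.07480, 2017.

\bibitem{dWACL} M.~de Weerdt, M.~Albert, V.~Conitzer and K.~van der Linden. Complexity of scheduling charging in the smart grid. In \emph{Proceedings of IJCAI}, 4736--4742, 2018.

\bibitem{EKS} T.~Ebenlendr, M.~Kr\v{c}\'al and J.~Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. \emph{Algorithmica} 68, 2014.

\bibitem{FSZ} Y.~Faenza, D.~Segev and L.~Zhang. Approximation algorithms for the generalized incremental knapsack problem. \emph{Mathematical Programming} 198, 27--83, 2023.

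\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45, 1998.

\bibitem{FC} A.~M. Frieze and M.~R.~B. Clarke. Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: worst-case and probabilistic analyses. \emph{European Journal of Operational Research} 15, 1984.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GW} J.~R. Griggs and D.~B. West. Extremal values of the interval number of a graph. \emph{SIAM Journal on Algebraic and Discrete Methods} 1, 1980.

\bibitem{Horn} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly} 21, 1974.

\bibitem{JMNY} N.~Jain, I.~Menache, J.~Naor and J.~Yaniv. Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters. \emph{ACM Transactions on Parallel Computing} 2, 2015.

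\bibitem{Kann} V.~Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. \emph{Information Processing Letters} 37, 1991.

\bibitem{Lawler79} E.~L. Lawler. Preemptive scheduling of uniform parallel machines to minimize the weighted number of late jobs. Report BW 105/79, Mathematisch Centrum, Amsterdam, 1979.

\bibitem{Lawler83} E.~L. Lawler. Recent results in the theory of machine scheduling. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27, 1998.

\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 1984.

\bibitem{WL} X.~Wu and P.~Loiseau. Algorithms for scheduling malleable cloud tasks. arXiv:1501.04343, 2015.

\end{thebibliography}

\end{document}
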